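# A direct proof of bootstrap consistency for degenerate U-statistics of degree two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leucht and Neumann (2009) proved that the bootstrap is consistent for a degenerate U-statistic of degree two in i.i.d. observations. They assume that the resampling law and the parameter estimate are consistent, that the kernel is almost everywhere continuous and stays degenerate under resampling, and that its second moment converges to the true, finite and positive, value. Their proof transfers the classical limit theorem to the bootstrap by a Skorohod coupling. Under the same assumptions we give a one-page proof that needs neither the coupling nor the classical theorem. For V-statistics, we show that their condition on the mean of the diagonal of the kernel is insufficient, and we prove consistency when the absolute mean converges.

*AMS subject classifications:* primary 62G09, 62F40; secondary 60F05.

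*Keywords:* Bootstrap; Consistency; U-statistics; V-statistics.

## 1. Introduction

The limit law of a degenerate U-statistic depends on the eigenvalues of an integral operator. These are rarely known, so critical values are commonly obtained by resampling. For Efron's bootstrap this was justified by Arcones and Giné [1] and by Dehling and Mikosch [2]. Leucht and Neumann [3, Theorem 2.1] proved a general theorem that also covers model-based resampling and kernels with an estimated parameter.

The proof in [3], which adapts an idea from [2], is the simplest earlier one that we know. It has two stages. The first is the classical limit theorem for the original statistic, quoted from [4]. In the second, Skorohod's representation theorem places both samples on a new probability space, and uniform integrability shows that the two statistics are close there in mean square.

In this paper we show that the second stage can be dropped. The classical proof truncates the eigenfunction expansion of the kernel and applies the central limit theorem. It does not apply as it stands to a bootstrap sample, because weak convergence of the sampling law gives no control over integrals of eigenfunctions. But that proof does not need exact eigenfunctions. Any nearby centred orthonormal system, *used with the same eigenvalues*, gives the truncated statistic the same limit, and such a system can be chosen bounded and continuous. The parallelogram identity and Fatou's inequality then bound the truncation error under the resampling law. One argument thus treats the original statistic and its bootstrap version together.

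The ingredients have precedents. The truncation scheme is the classical one [4, Section 5.5.2], and finite-rank approximation was applied to Efron's bootstrap in [1]. Jiménez-Gamero et al. [5] used a spectral decomposition on the bootstrap side and proved convergence of the eigenvalues, for kernels of a special form and under smoothness conditions. Closest to our argument are [6] and [7]. Leucht [6] treats dependent data by truncating the kernel, expanding it in Lipschitz wavelets and recentring it, under Lipschitz-type conditions and with moments of order greater than two. Barthel and Jentsch [7] develop a limit theory for generalized U-statistics whose kernels converge strongly in $L_2$ on varying spaces (cf. [8]). This notion is defined through bounded, almost everywhere continuous approximants, and (4.3) below is an estimate of that type. Its derivation from Fatou's inequality is the familiar device for deducing mean convergence from convergence of norms; see Novinger [9]. Our contribution is to combine these ideas into a short proof under exactly the assumptions of [3, Theorem 2.1].

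Section 2 states the results. Section 3 shows why the companion theorem for V-statistics in [3] needs an amended hypothesis. Section 4 contains the proofs.

## 2. Bootstrap consistency for U- and V-statistics

We identify distribution functions with their laws. Throughout, $h:\mathbb R^d\times\mathbb R^d\times\mathbb R^p\to\mathbb R$ is measurable and symmetric in its first two arguments, and $\delta h$ is its set of discontinuity points. Assumptions (A1), (A2), (A2\*) and (A3) below are those of [3].

**(A1)**

(i) $X_1,X_2,\dots$ are i.i.d. in $\mathbb R^d$ with law $F=F_\theta$, where $\theta\in\mathbb R^p$.

(ii) $\int h(x,y;\theta)\,dF(x)=0$ for all $y$.

(iii) $0<Eh^2(X_1,X_2;\theta)<\infty$.

Write $h_\theta=h(\cdot,\cdot;\theta)$ and $(f\otimes f)(x,y)=f(x)f(y)$. By the spectral theorem for symmetric square-integrable kernels,

$$
h_\theta=\sum_\nu\lambda_\nu\,\varphi_\nu\otimes\varphi_\nu\quad\text{in }L_2(F\otimes F),\qquad \sum_\nu\lambda_\nu^2=Eh^2(X_1,X_2;\theta). \tag{2.1}
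$$

Here $(\lambda_\nu)$ is the finite or infinite list of nonzero eigenvalues of the operator $f\mapsto\int h_\theta(\cdot,y)f(y)\,dF(y)$, counted with multiplicity, and the $\varphi_\nu$ are orthonormal eigenfunctions. With independent standard normal variables $Z_\nu$, put

$$
U_n=\frac1n\sum_{j\ne k}h(X_j,X_k;\theta),\qquad Z=\sum_\nu\lambda_\nu(Z_\nu^2-1).
$$

The indices $j,k$ run from $1$ to $n$, and the series converges in $L_2$.

We begin with a nonrandom sequence of sampling laws.

**(A2)**

(i) For each $n$, the variables $X_{n1},\dots,X_{nn}$ are i.i.d. with law $F_n$. Moreover, $F_n\to F$ weakly and $\theta_n\to\theta$.

(ii) $P((X_1,X_2,\theta)\in\delta h)=0$, and $\int h(x,y;\theta_n)\,dF_n(x)=0$ for all $y$.

(iii) $Eh^2(X_{n1},X_{n2};\theta_n)\to Eh^2(X_1,X_2;\theta)$.

Let $U_{nn}=n^{-1}\sum_{j\ne k}h(X_{nj},X_{nk};\theta_n)$.

**Lemma 2.1.** *Under (A1) and (A2), both $U_{nn}$ and $U_n$ converge in distribution to $Z$, and*

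$$
\sup_x|P(U_{nn}\le x)-P(U_n\le x)|\longrightarrow0 .
$$

Let $P^*$ and $E^*$ denote probability and expectation given $X_1,\dots,X_n$. A sequence of random laws converges weakly *in probability* if its Prokhorov distance from the limit tends to zero in probability.

**(A2\*)**

(i) Under $P^*$, the variables $X_1^*,\dots,X_n^*$ are i.i.d. with law $\widehat F_n$. Moreover, $\widehat F_n\to F$ weakly in probability, and the estimator $\widehat\theta_n$ satisfies $\widehat\theta_n\xrightarrow{P}\theta$.

(ii) $P((X_1,X_2,\theta)\in\delta h)=0$ and, almost surely, $\int h(x,y;\widehat\theta_n)\,d\widehat F_n(x)=0$ for all $y$.

(iii) $E^*h^2(X_1^*,X_2^*;\widehat\theta_n)\xrightarrow{P}Eh^2(X_1,X_2;\theta)$.

Let $U_n^*=n^{-1}\sum_{j\ne k}h(X_j^*,X_k^*;\widehat\theta_n)$. The main theorem of [3] reads as follows.

**Theorem 2.1.** *Under (A1) and (A2\*), the conditional law of $U_n^*$ converges weakly in probability to the law of $Z$, and*

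$$
\sup_x|P^*(U_n^*\le x)-P(U_n\le x)|\xrightarrow{P}0 .
$$

**Remark 1.** Our proof shares three steps with the textbook proof of $U_n\xrightarrow{d}Z$: the truncation of (2.1), a finite-dimensional central limit theorem, and the variance formula for degenerate kernels. The proof in [3] relies on all three through its citation of that result. It then needs Skorohod's theorem in $\mathbb R^d$, the passage from convergence of moments to uniform integrability and on to $L_2$-convergence, and the variance formula again for the coupled sample. We replace this second stage by one Gram–Schmidt orthonormalization, a subtraction of means and the inequality (4.3).

We turn to V-statistics. Let $V_n$, $V_{nn}$ and $V_n^*$ be defined like $U_n$, $U_{nn}$ and $U_n^*$, with the terms $j=k$ included. We use the following conditions on the diagonal.

**(A3)** $E|h(X_1,X_1;\theta)|<\infty$.

**(A4′)** $P((X_1,X_1,\theta)\in\delta h)=0$ and $E|h(X_{n1},X_{n1};\theta_n)|\to E|h(X_1,X_1;\theta)|$.

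**Lemma 2.2.** *Under (A1), (A2), (A3) and (A4′), both $V_{nn}$ and $V_n$ converge in distribution to $Z+Eh(X_1,X_1;\theta)$, and*

$$
\sup_x|P(V_{nn}\le x)-P(V_n\le x)|\longrightarrow0 .
$$

The bootstrap version of (A4′) is:

**(A4′\*)** $P((X_1,X_1,\theta)\in\delta h)=0$ and $E^*|h(X_1^*,X_1^*;\widehat\theta_n)|\xrightarrow{P}E|h(X_1,X_1;\theta)|$.

**Theorem 2.2.** *Under (A1), (A2\*), (A3) and (A4′\*), the conditional law of $V_n^*$ converges weakly in probability to the law of $Z+Eh(X_1,X_1;\theta)$, and*

$$
\sup_x|P^*(V_n^*\le x)-P(V_n\le x)|\xrightarrow{P}0 .
$$

## 3. A counterexample for V-statistics

Lemma 2.2 and Theorem 2.2 of [3] are stated under conditions (A4) and (A4\*), which are (A4′) and (A4′\*) without the absolute values. In that form the two results are false.

Let $d=1$, let $F$ be uniform on $[-1,1]$, and let $G_n$ be uniform on $\{x:n^2+2\le|x|\le n^2+3\}$. Take $\theta_n=\theta$ and, for every $\vartheta$,

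$$
h(x,y;\vartheta)=xy\,I(|x|\le2,\ |y|\le2)+x\,I(x=y,\ |x|>2),\qquad F_n=\Big(1-\frac1n\Big)F+\frac1nG_n .
$$

**Proposition 3.1.** *This example satisfies (A1), (A2), (A3) and condition (A4) of [3], but the sequence $(V_{nn})$ is not tight.*

The choice $\widehat F_n=F_n$, $\widehat\theta_n=\theta$ satisfies (A2\*) and (A4\*), so the example applies to the bootstrap statement as well.

**Remark 2.** The proof in [3] infers uniform integrability of the diagonal terms from convergence of their means, which can fail for terms of both signs. Given convergence in distribution to an integrable limit, uniform integrability of a sequence of integrable variables is equivalent to convergence of the absolute means. So (A4′) is precisely what that proof needs. The condition with absolute values also appears in the later paper [6, Theorem 3.1(ii)]. If $h(x,x;\vartheta)\ge0$ for all $x$ and $\vartheta$, the two conditions coincide. This is so for the goodness-of-fit test in [3, Section 3], which is therefore unaffected.

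## 4. Proofs

Besides (2.1) and Lévy's continuity theorem, we use the following basic facts. For those on weak convergence, see [10].

- Bounded continuous functions are dense in $L_2(F)$.
- *Mapping theorem.* If $Y_n\xrightarrow{d}Y$ and the measurable map $\psi$ is almost surely continuous at $Y$, then $\psi(Y_n)\xrightarrow{d}\psi(Y)$. Adding terms that tend to zero in probability does not change the limit.
- *Fatou's inequality.* If $Y_n\xrightarrow{d}Y$, then $\liminf EY_n^2\ge EY^2$. Indeed, $EY_n^2\ge E\min(Y_n^2,M)\to E\min(Y^2,M)$ for every $M>0$.
- *Pólya's theorem.* Distribution functions that converge weakly to a continuous distribution function converge uniformly.

**Proof of Lemma 2.1.** Put $h_n=h(\cdot,\cdot;\theta_n)$, and let $\|\cdot\|$ and $\|\cdot\|_n$ be the norms of $L_2(F\otimes F)$ and $L_2(F_n\otimes F_n)$. Fix $\varepsilon>0$ and choose $K$ with $\sum_{\nu>K}\lambda_\nu^2<\varepsilon^2$.

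*Step 1: a continuous substitute for the eigenfunctions.* By (A1)(ii), the constant $1$ is an eigenfunction with eigenvalue $0$, so $1,\varphi_1,\dots,\varphi_K$ are orthonormal in $L_2(F)$. Approximate each $\varphi_\nu$ by a bounded continuous function and apply the Gram–Schmidt procedure, starting with $1$. This procedure fixes an orthonormal tuple and is continuous near it. We therefore obtain bounded continuous orthonormal functions $1,f_1,\dots,f_K$, with $f_\nu$ as close to $\varphi_\nu$ in $L_2(F)$ as we wish. By (2.1), we can arrange that

$$
g=\sum_{\nu\le K}\lambda_\nu\,f_\nu\otimes f_\nu\qquad\text{satisfies}\qquad\|h_\theta-g\|<\varepsilon .
$$

Set $f_{n\nu}=f_\nu-\int f_\nu\,dF_n$ and $g_n=\sum_{\nu\le K}\lambda_\nu\,f_{n\nu}\otimes f_{n\nu}$. Since $\int f_\nu\,dF_n\to\int f_\nu\,dF=0$, we have $f_{n\nu}\to f_\nu$ and $g_n\to g$ uniformly.

*Step 2: the statistic with kernel $g_n$.* The vectors $(f_{n\nu}(X_{nj}))_{\nu\le K}$, $j=1,\dots,n$, are i.i.d., centred and bounded uniformly in $n$. By weak convergence of $F_n$, their covariance matrix tends to the identity. Their sum divided by $\sqrt n$ thus has characteristic function $(1-|s|^2/(2n)+o(1/n))^n\to e^{-|s|^2/2}$ and converges in distribution to $(Z_1,\dots,Z_K)$. Also, $n^{-1}\sum_jf_{n\nu}^2(X_{nj})$ has mean tending to $1$ and variance $O(1/n)$. Hence

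$$
\begin{aligned}
W_n:=\frac1n\sum_{j\ne k}g_n(X_{nj},X_{nk})
&=\sum_{\nu\le K}\lambda_\nu\bigg[\Big(\frac1{\sqrt n}\sum_jf_{n\nu}(X_{nj})\Big)^2-\frac1n\sum_jf_{n\nu}^2(X_{nj})\bigg]\\
&\xrightarrow{d}\ W:=\sum_{\nu\le K}\lambda_\nu(Z_\nu^2-1).
\end{aligned}\tag{4.1}
$$

*Step 3: the remainder.* The kernel $h_n-g_n$ is symmetric, degenerate under $F_n$ and, for large $n$, square integrable. Its values at the pairs $(X_{nj},X_{nk})$, $j<k$, are therefore orthogonal, and

$$
E(U_{nn}-W_n)^2=\frac4{n^2}\binom n2\|h_n-g_n\|_n^2\le2\|h_n-g_n\|_n^2 . \tag{4.2}
$$

By independence, $(X_{n1},X_{n2},\theta_n)\xrightarrow{d}(X_1,X_2,\theta)$. Since $g_n$ tends uniformly to the bounded continuous function $g$, we get $\|g_n\|_n\to\|g\|$ and, by (A2)(ii) and the mapping theorem,

$$
(h_n+g_n)(X_{n1},X_{n2})\xrightarrow{d}(h_\theta+g)(X_1,X_2).
$$

The parallelogram identity, (A2)(iii) and Fatou's inequality now give

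$$
\begin{aligned}
\limsup_n\|h_n-g_n\|_n^2&=\limsup_n\big(2\|h_n\|_n^2+2\|g_n\|_n^2-\|h_n+g_n\|_n^2\big)\\
&\le2\|h_\theta\|^2+2\|g\|^2-\|h_\theta+g\|^2=\|h_\theta-g\|^2<\varepsilon^2 .
\end{aligned}\tag{4.3}
$$

*Step 4: conclusion.* We have $E(Z-W)^2=2\sum_{\nu>K}\lambda_\nu^2<2\varepsilon^2$. By (4.1)–(4.3), for every real $t$,

$$
\limsup_n\big|Ee^{itU_{nn}}-Ee^{itZ}\big|\le|t|\Big(\limsup_nE|U_{nn}-W_n|+E|W-Z|\Big)\le2\sqrt2\,|t|\,\varepsilon .
$$

As $\varepsilon$ was arbitrary, $U_{nn}\xrightarrow{d}Z$. The special case $F_n=F$, $\theta_n=\theta$ gives $U_n\xrightarrow{d}Z$.

By (A1)(iii) there is at least one nonzero eigenvalue. The term $\lambda_1(Z_1^2-1)$ has a density and is independent of the rest of the series, so $Z$ has a continuous distribution function. Pólya's theorem yields the last assertion. □

**Proof of Lemma 2.2.** Put $D_{nj}=h(X_{nj},X_{nj};\theta_n)$ and $D=h(X_1,X_1;\theta)$. The mapping theorem gives $D_{n1}\xrightarrow{d}D$. For $M>0$, let $\tau(x)=\max(-M,\min(x,M))$. Then $|x-\tau(x)|=|x|-|\tau(x)|$, and the average of the $\tau(D_{nj})$ has variance at most $M^2/n$. Therefore

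$$
E\Big|\frac1n\sum_jD_{nj}-ED\Big|\le\big(E|D_{n1}|-E|\tau(D_{n1})|\big)+\frac M{\sqrt n}+|E\tau(D_{n1})-ED| .
$$

By (A4′), the right-hand side converges to a limit of at most $2E|D-\tau(D)|$. By (A3), this bound tends to zero as $M\to\infty$. Thus $V_{nn}-U_{nn}\xrightarrow{P}ED$, and Lemma 2.1 gives $V_{nn}\xrightarrow{d}Z+ED$. The statistic $V_n$ is again a special case, and Pólya's theorem completes the proof. □

**Proof of Theorems 2.1 and 2.2.** The preceding proofs apply unchanged when $n$ runs through a subsequence. Every subsequence has a further subsequence along which the three convergences in (A2\*) hold almost surely. Along it, for almost every realization of the data, $F_n=\widehat F_n$ and $\theta_n=\widehat\theta_n$ satisfy (A2). By Lemma 2.1, both conclusions of Theorem 2.1 hold almost surely along this further subsequence. Hence they hold in probability along the full sequence.

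For Theorem 2.2, include the convergence in (A4′\*) when choosing the further subsequence, and apply Lemma 2.2. □

**Proof of Proposition 3.1.** The laws $F$ and $F_n$ are symmetric and have no atoms, so $h$ is degenerate under each of them. Clearly $F_n\to F$ weakly, and $h$ is continuous wherever $|x|,|y|<2$. Since $X_{n1}\ne X_{n2}$ almost surely and $G_n$ has mean zero,

$$
Eh^2(X_{n1},X_{n2};\theta)=\frac{(1-1/n)^2}{9}\longrightarrow\frac19=Eh^2(X_1,X_2;\theta),
$$

$$
Eh(X_{n1},X_{n1};\theta)=\frac{1-1/n}{3}\longrightarrow\frac13=Eh(X_1,X_1;\theta).
$$

This verifies the assumptions.

With probability $(1-1/n)^{n-1}\to e^{-1}$, exactly one of $X_{n1},\dots,X_{nn}$ lies outside $[-1,1]$. On this event,

$$
|V_{nn}-U_{nn}|\ge\frac{n^2+2-(n-1)}n\ge n-1 .
$$

Since $(U_{nn})$ is tight by Lemma 2.1, $(V_{nn})$ is not. □

## References

[1] M.A. Arcones, E. Giné, On the bootstrap of U and V statistics, Ann. Statist. 20 (1992) 655–674.

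[2] H. Dehling, T. Mikosch, Random quadratic forms and the bootstrap for U-statistics, J. Multivariate Anal. 51 (1994) 392–413.

[3] A. Leucht, M.H. Neumann, Consistency of general bootstrap methods for degenerate U-type and V-type statistics, J. Multivariate Anal. 100 (2009) 1622–1633.

[4] R.J. Serfling, Approximation Theorems of Mathematical Statistics, Wiley, New York, 1980.

[5] M.D. Jiménez-Gamero, J. Muñoz-García, R. Pino-Mejías, Bootstrapping parameter estimated degenerate U and V statistics, Statist. Probab. Lett. 61 (2003) 61–70.

[6] A. Leucht, Degenerate U- and V-statistics under weak dependence: Asymptotic theory and bootstrap consistency, Bernoulli 18 (2012) 552–585.

[7] E. Barthel, C. Jentsch, Generalized U-statistics with sample-size-dependent kernels: Limit theorems and bootstrap consistency, preprint, arXiv:2612.39910.

[8] K. Kuwae, T. Shioya, Convergence of spectral structures: a functional analytic theory and its applications to spectral geometry, Comm. Anal. Geom. 11 (2003) 599–673.

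[9] W.P. Novinger, Mean convergence in $L^p$ spaces, Proc. Amer. Math. Soc. 34 (1972) 627–628.

[10] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, Cambridge, 1998, Chapter 2.
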